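# Fixed-Batch Optimization of Utility-Based Shortfall Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

Utility-based shortfall risk (UBSR) is a convex risk measure specified by a loss function $\ell$. Hegde, Menon, Prashanth and Jagannathan minimize it with $n$ stochastic gradient steps of $m$ samples each, and obtain a mean-squared error of $O(1/n+1/m)$. We determine how far a better derivative estimator can reduce the term $1/m$.

First, we classify the losses for which a fixed batch size gives convergence to the true minimizer. They are the linear losses, the exponential losses, and an arithmetic family of sums of two exponentials. For example, $e^x+e^{sx}$ with $0<s<1$ qualifies exactly when $s=q/p$ in lowest terms with $p$ odd, and the least batch size is then $2p-q$.

Second, over losses with a Lipschitz derivative, the best limiting squared error has order $1/m^2$.

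Third, if the distribution may change between batches while the minimizer stays fixed, the minimax error over all algorithms has order $1/(m\min\{m,\log n\})$ for $m\le n$. For the quadratic loss it has order $1/(m\log^3n)$ when $\log^2n\le m\le n$.

## 1 Introduction

Risk-sensitive decisions often have to be made from samples. UBSR [2] is a convenient criterion for such decisions, because it is convex and its loss function can express the decision maker's preferences. However, its derivative depends on the unknown risk value, so plug-in estimates of the derivative are biased.

Hegde et al. [1] control this bias by batching. Each iteration of their algorithm draws fresh samples, estimates the risk from scratch, and takes a gradient step. For a strongly convex objective, their Theorem 5 bounds the mean-squared error by $O(1/n+1/m)$. They let $m$ grow with $n$, and suggest that the bias makes this necessary.

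We ask whether it is necessary for *every* way of turning a batch into a step. The question goes beyond unbiased estimation, since stochastic approximation only needs the mean step to have the right sign. Theorem 1 answers it completely. A growing batch is necessary for the quadratic loss and for $e^{2x}+e^x$. For $e^{3x}+e^x$, five samples per step suffice and four do not. Theorems 2 and 3 then give the optimal replacements for the term $1/m$.

*Related work.* The derivative formula for UBSR is due to Hu and Zhang [3]. Gupte et al. [4] extend [1] to vector parameters and unbounded positions, again using a plug-in estimator with mean-squared error $O(1/m)$. Hu et al. [5] prove lower bounds for an abstract oracle with a prescribed bias, which leaves open whether the samples could be used better. Multilevel debiasing [6] uses batches of unbounded size. We know of no earlier bound on the batch size for UBSR optimization that covers all estimators.

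Several of our ideas have precedents elsewhere.

- The mean of an $m$-sample statistic is a polynomial in the underlying law [7].
- Eliminating the risk value from a batch resembles the incidental parameter problem [8], for which exact and approximate differencing are studied in [9, 10]. The closest analogues of Theorem 1 that we know concern binary choice panels. There the logistic model is exceptional [11], as are certain models built from sums of exponentials [12].
- Our quantitative lower bounds use moment matching [13]. The scale $(m\min\{m,\log n\})^{-1/2}$ also arises in learning a population of coin biases [14].
- Our upper bounds combine Shepard weights [15] with adaptive nodes, in the spirit of the rational approximations of Popov [16] and DeVore [17].

Sections 2 and 3 set up the problem. Section 4 states the classification and Section 5 the rates. Their proofs are in Sections 6 and 7, and Section 8 concludes.

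## 2 Utility-based shortfall risk

Throughout, $\ell:\mathbb R\to\mathbb R$ is convex and non-decreasing, with a locally Lipschitz derivative. Let $\lambda$ be interior to its range. The UBSR of a bounded position $X$ is the unique $t$ with $\mathbb E\,\ell(\xi-t)=\lambda$, where $\xi=-X$.

Shifting the argument of $\ell$ changes the risk by a constant. We therefore normalize so that $\ell(0)=\lambda=0$, which gives $\ell'(0)>0$.

**Example 1.** The *exponential loss* is $a(e^{\beta x}-1)$, with $a,\beta>0$.

**Example 2.** The *quadratic loss* $x_+^2/2$ is used in the experiments of [1]. With $\lambda=1/2$, its normalized form is $((x+1)_+^2-1)/2$. Other levels reduce to this one by scaling.

## 3 Problem formulation

A position is a family $X(\theta)$ indexed by $\theta\in\Theta=[-1,1]$, and $h(\theta)$ denotes its UBSR. It is *admissible* if the following hold with given positive constants.

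**Assumption 1.** The paths $\xi(\cdot)$ are continuously differentiable, with $|\xi|\le M_1$ and $|\xi'|\le M_2$.

**Assumption 2.** We have $\ell(-M_1)\le-3M_1\eta$. On $[-3M_1,3M_1]$, the function $\ell'$ is bounded by $L_1$ and is $L_2$-Lipschitz.

**Assumption 3.** There is $\theta^*\in\Theta$ with $\mu\le h'(\theta)/(\theta-\theta^*)\le H$ for all $\theta\ne\theta^*$.

Assumption 2 only names constants that every loss has. We write $c,C$ for positive numbers that depend only on the constants above and may change from line to line.

For fixed $\theta$, put $t^*=h(\theta)$ and
$$g(t)=\mathbb E\,\ell(\xi-t),\qquad A(t)=\mathbb E[\ell'(\xi-t)\xi'],\qquad B(t)=\mathbb E\,\ell'(\xi-t).$$
Since $g$ is convex, $|t^*|\le M_1$ and $g(2M_1)\le-3M_1\eta$, we have
$$\eta|t-t^*|\le|g(t)|\le L_1|t-t^*|\quad\text{for }|t|\le2M_1,\qquad \eta\le B(t^*)\le L_1.\tag{1}$$
The implicit function theorem gives [3]
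$$h'(\theta)=A(t^*)/B(t^*).\tag{2}$$

An *estimator with batch size $m$* is any integrable function $G$ of $\theta$ and of $m$ independent copies of $(\xi(\theta),\xi'(\theta))$. Its *mean field* is $v(\theta)=\mathbb E\,G$. We study the recursion
$$\theta_{k+1}=\Pi_\Theta(\theta_k-b_kG_k),\tag{3}$$
where $\Pi_\Theta$ is the projection and $G_k$ uses a fresh batch at $\theta_k$.

We say that $G$ has *resolution* $\delta$ if, for every admissible position,
$$(\theta-\theta^*)\,v(\theta)>0\quad\text{whenever }|\theta-\theta^*|>\delta.$$
It is *exact* if it has resolution $0$.

All our lower bounds use *test positions*
$$\xi(\theta)=x+x'\theta+\theta^2/2,$$
where $(x,x')$ has finite support and $|x'|\le1$. For these, $h(\theta)-\theta^2/2$ is convex and $1$-Lipschitz, and by (2) its derivative is $4L_2/\eta$-Lipschitz. They are thus admissible with $M_1=\max|x|+2$, $M_2=2$, $\mu=1$ and $H=1+4L_2/\eta$. At $\theta=0$ the sample is $(x,x')$, and $\theta^*$ has the sign opposite to $A(t^*)$.

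The following standard facts connect resolution with convergence. *Robbins–Monro steps* are positive, with $\sum b_k=\infty$ and $\sum b_k^2<\infty$.

**Proposition 1.**

(a) If $G$ is continuous and has resolution $\delta$, then $\limsup|\theta_k-\theta^*|\le\delta$ almost surely, for all Robbins–Monro steps.

(b) Suppose $G$ is locally Lipschitz, and a test position has $\theta^*\neq0$ and $\theta^*v(0)\ge0$. Then, for some initial point and Robbins–Monro steps, $\inf_k|\theta_k-\theta^*|\ge|\theta^*|$ with probability at least $1/2$.

*Proof.* In Section 6.1. ∎

## 4 Losses for which a fixed batch suffices

### Main results

**Theorem 1.** An exact estimator of finite batch size exists for every choice of the constants in Assumptions 1–3 if and only if one of the following holds.

(i) The loss is linear or exponential.

(ii) The loss is
$$\ell(x)=a_1e^{p\beta x}+a_2e^{q\beta x}-a_0,\qquad a_0=a_1+a_2,$$
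where $a_1,a_2,\beta>0$, the integers $p>q\ge1$ are coprime, and $z=1$ is the only real root of $a_1z^p+a_2z^q-a_0$.

In these cases a single smooth estimator is exact for all constants. Its batch size is $1$ in case (i) and $2p-q$ in case (ii). No smaller batch is exact once the test positions with $|x|\le1$ are admissible.

*Proof.* In Section 6.2. ∎

The root condition forces $p$ to be odd. For odd $p$, it holds whenever $q$ is odd or $a_1=a_2$.

The necessity proof uses only test positions at $\theta=0$. Proposition 1 therefore gives the following.

**Corollary 1.** The losses in (i) and (ii) are the only ones with the following property. For some locally Lipschitz estimator, recursion (3) converges to $\theta^*$ almost surely for all admissible positions (with any constants), initial points and Robbins–Monro steps.

**Example 3.** Let $\ell(x)=e^{3x}+e^x-2$, and write $\alpha_i=3e^{3\xi_i}\xi_i'$ and $\gamma_i=e^{\xi_i}\xi_i'$. The statistic
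$$G=4\alpha_1\alpha_2\alpha_3+\gamma_1\,(e^{3\xi_2}\gamma_3-e^{\xi_2}\alpha_3)\,(e^{3\xi_4}\gamma_5-e^{\xi_4}\alpha_5)$$
is exact. It never estimates the risk value.

| Loss | Least exact batch size |
|---|---|
| $e^x-1$ | 1 |
| $e^{2x}+e^x-2$ | none |
| $e^{3x}+e^{2x}-2$ | 4 |
| $e^{3x}+e^x-2$ | 5 |
| $e^{5x}+e^{3x}-2$ | 7 |
| $e^{5x}+e^{3x}+e^x-3$ | none |
| quadratic | none |

*Table 1: Instances of Theorem 1.*

**Remark 1.** The usual $O(1/n)$ bounds rest on the uniform inequality $(\theta-\theta^*)v(\theta)\ge c(\theta-\theta^*)^2$. This is available only in case (i). In case (ii), every exact estimator has $|v(0)|=O(|\theta^*|^p)$ along a family of test positions with $\theta^*\to0$. This is shown in Step 5 of the proof.

**Remark 2.** For a vector parameter, an exact estimator can be applied to each partial derivative. The resulting mean field has positive inner product with $\nabla h$ wherever $\nabla h\ne0$.

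## 5 Optimal dependence on the batch size

### 5.1 Estimating a multiple of the UBSR derivative

For a general loss, we estimate $h'$ up to an unknown positive factor.

**Lemma 1.** There are constants $C_0,C_1$ such that, for all integers $N\ge2$ and $m\ge C_0N$, some estimator satisfies $v(\theta)=w\,(h'(\theta)+\epsilon)$ with
$$w\ge e^{-C_1N},\qquad|\epsilon|\le\frac{C_1}{\sqrt{mN}},\qquad\mathbb E\,G^2\le e^{C_1N}\Big(h'(\theta)^2+\frac1m\Big).$$
The numbers $w$ and $\epsilon$ depend on $\theta$ and on the admissible position. For the quadratic loss and $m\ge C_0N^2$, one can achieve $|\epsilon|\le C_1/\sqrt{mN^3}$.

*Proof.* In Section 7.1. ∎

In the lower bounds below, $M_1=4$, $M_2=2$, $\mu=1$, and $\eta,L_1,L_2,H$ are suitable absolute constants.

### 5.2 The limiting error

**Theorem 2.** Every loss has an estimator with batch size $m$ and resolution $C/m$. Conversely, for each $m$ there is an analytic, strictly increasing loss for which no estimator has resolution below $c/m$. For the quadratic loss, no estimator has resolution below $c/m^2$.

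*Proof.* In Sections 7.2 and 7.3. ∎

As $n\to\infty$, the term $1/m$ of [1] can thus be lowered to $1/m^2$, and in the worst case no further.

### 5.3 Non-asymptotic bounds

The proof of [1, Theorem 5] uses the position only through curvature and error bounds that hold at each iteration separately. Its guarantee therefore survives if iteration $k$ samples from a position $X_k$, provided all the $X_k$ share the minimizer $\theta^*$. We find the best guarantee of this kind.

Let $\mathcal R(n,m)$ be the minimax value of $\mathbb E(\hat\theta-\theta^*)^2$ over admissible $X_1,\dots,X_n$ with a common minimizer. Algorithms are unrestricted. They choose $\theta_k$ using the whole past, receive $m$ samples from $X_k$ at $\theta_k$, and finally output $\hat\theta$.

**Theorem 3.** Let $n\ge2$ and $1\le m\le n$.

(a) For every loss,
$$\mathcal R(n,m)\le\frac{C}{m\min\{m,\log n\}}.$$
For each $(n,m)$, some analytic, strictly increasing loss satisfies the reverse inequality with $c$ in place of $C$.

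(b) For the quadratic loss and $m\ge\log^2n$,
$$\frac{c}{m\log^3n}\le\mathcal R(n,m)\le\frac{C}{m\log^3n}.$$

The last iterate of (3) attains both upper bounds. The lower bounds hold even if entire sample paths are observed.

*Proof.* In Sections 7.2 and 7.3. ∎

**Remark 3.** Corollary 1 of [1] takes $m$ to be a power of $n$. In the model above, its rate can then be improved by exactly a factor $\log n$ in the worst case, and by exactly $\log^3n$ for the quadratic loss.

### 5.4 Comparison to methods that track the risk value

Theorems 1 and 2 concern recursion (3), which carries only $\theta_k$ between batches, as the algorithm of [1] does. When the position is fixed, one can also carry an estimate of the risk value, as in compositional optimization [18]. Those two theorems do not restrict such methods. Theorem 3 does, because there the position may change.

Our lower bounds constrain the batch size. They do not imply that the total sample count $O(1/\varepsilon^2)$ of [1], for mean-squared error $\varepsilon$, is necessary.

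## 6 Proofs for the classification

### 6.1 Proof of Proposition 1

(a) Put $V(\theta)=(|\theta-\theta^*|-\delta)_+^2$. Its derivative is $2$-Lipschitz, and projection does not increase it. Hence
$$\mathbb E[V(\theta_{k+1})\mid\theta_k]\le V(\theta_k)-b_kV'(\theta_k)v(\theta_k)+b_k^2\,\mathbb E[G_k^2\mid\theta_k].\tag{4}$$
By the Robbins–Siegmund theorem [19], almost surely $V(\theta_k)$ converges and $\sum b_kV'(\theta_k)v(\theta_k)<\infty$. The continuous function $V'v$ is positive wherever $V>0$, so the limit is $0$.

(b) By symmetry let $\theta^*<0$. Then $v(\theta)\le\Lambda\theta$ on $[0,1]$ for some $\Lambda>0$. Take $\theta_1=1$ and $b_k=1/(4\Lambda(k+k_0))$. Put
$$Q_k=\prod_{j<k}(1-\Lambda b_j),\qquad T_k=\sum_{j<k}\frac{b_j(G_j-v(\theta_j))}{Q_{j+1}}.$$
Since $Q_k\ge c\,(k_0/(k+k_0))^{1/4}$, the martingale $T_k$ has variance $O(1/k_0)$. For large $k_0$, Doob's inequality gives $\sup|T_k|<1/2$ with probability at least $1/2$. As long as $\theta_k\ge0$,
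$$\theta_{k+1}/Q_{k+1}\ge\min\{1,\ \theta_k/Q_k-(T_{k+1}-T_k)\}.$$
On that event, induction gives $\theta_k/Q_k\ge\min_{j\le k}(1-T_k+T_j)>0$ for all $k$. ∎

### 6.2 Proof of Theorem 1

We use the following observation several times.

**(O)** Let $k_1,\dots,k_d$ be positive integers with greatest common divisor $1$. Let $f(z)=f_0+\sum f_iz^{k_i}$ with $f_0\ne0$. Then distinct roots of $f$ give non-proportional vectors $(z^{k_i})_i$.

Indeed, the equation $f=0$ forces any proportionality factor to be $1$, and then the two roots coincide.

#### Sufficiency

In case (i), take $G=\xi'$ or $G=e^{\beta\xi}\xi'$. In case (ii), put $(k_1,k_2)=(p,q)$ and
$$U_i=a_i\,\mathbb E\,e^{k_i\beta\xi},\qquad S_i=k_ia_i\,\mathbb E[e^{k_i\beta\xi}\xi'].$$
In the variable $z=e^{-\beta t}$,
$$g=f(z):=U_1z^p+U_2z^q-a_0,\qquad A=\beta z^q(S_1z^{p-q}+S_2).$$
Let $z_1,\dots,z_p$ be the roots of $f$, with $z_1=e^{-\beta t^*}$. This is the only positive root, and it is simple.

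There is no negative root. Since $p$ is odd, this is clear when $q$ is odd. When $q$ is even, let $\varrho=(\mathbb E\,e^{p\beta\xi})^{1/p}$. For $z<0$, Jensen's inequality and the root condition give
$$f(z)\le a_1(\varrho z)^p+a_2(\varrho z)^q-a_0<0.$$

The remaining roots thus form non-real conjugate pairs. By (O), distinct roots have distinct powers $z_i^{p-q}$. In particular, $z_i^{p-q}$ is non-real for $i\ge2$. It follows that
$$R=U_1^{p-q}\prod_{i=1}^p(S_1z_i^{p-q}+S_2)$$
has the sign of the factor $i=1$, which is the sign of $h'(\theta)$.

Next, we have the identity
$$U_1^{p-q}\prod_i(r-z_i^{p-q})=r^q(U_1r+U_2)^{p-q}-a_0^{p-q}.$$
When $f$ has simple roots, both sides have the same leading coefficient and the same $p$ distinct roots. The general case follows by continuity. Setting $r=-S_2/S_1$ and clearing denominators gives
$$R=a_0^{p-q}S_1^p+S_2^q\,(U_1S_2-U_2S_1)^{p-q}.$$
This is a polynomial of degree $2p-q$ in four expectations. Using a separate sample for each factor of each monomial gives an unbiased estimator of $R$, which is exact.

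#### Necessity

Assume that $\ell$ is neither linear nor exponential. Let $G$ be exact, with batch size $m$, for the test positions with $|x|\le M$.

Fix distinct points $x_1,\dots,x_J\in[-M,M]$. For $\pi,y\in\mathbb R^J$, put mass $(\pi_j\pm y_j)/2$ at $(x_j,\pm1)$. Let $v(\pi,y)$ be the integral of $G$, at $\theta=0$, against the $m$-fold product of this measure. It is a homogeneous polynomial of degree $m$. Write
$$g_\pi(t)=\sum_j\pi_j\ell(x_j-t),\qquad A_y(t)=\sum_jy_j\ell'(x_j-t).$$
For nonzero $\pi\ge0$, let $t_\pi$ be the real root of $g_\pi$. Exactness says:
$$\text{if }|y_j|\le\pi_j\text{ for all }j\text{ and }A_y(t_\pi)\neq0,\text{ then }v(\pi,y)\,A_y(t_\pi)>0.\tag{5}$$
In particular, $v(\pi,\pi)>0$.

If all $|y_j|<\pi_j$ and $A_y(t_\pi)=0$, then perturbing $y$ by small multiples of $\pm\pi$ shows that $v(\pi,y)=0$. Now fix $t\in(\min x_j,\max x_j)$. The hyperplane $\{\pi:g_\pi(t)=0\}$ meets the open positive orthant. So $v$ vanishes on a nonempty open subset of the linear space $\{g_\pi(t)=A_y(t)=0\}$, and hence on its complexification:
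$$g_\pi(t)=A_y(t)=0\ \Longrightarrow\ v(\pi,y)=0\qquad(\pi,y\in\mathbb C^J).\tag{6}$$

**Step 1: $\ell$ is an exponential polynomial.** Take $M\ge2$ so large that $\ell'$ is not of the form $ae^{\beta x}$ on $[1-M,M-1]$.

For some $\varepsilon\in(0,1/2)$, the functions $\ell'(\cdot-t)$ with $|t|<\varepsilon$ are pairwise non-proportional on $[-M,M]$. Otherwise there are $\tau_k\downarrow0$ and $\kappa_k>0$ with $\ell'(x+\tau_k)=\kappa_k\ell'(x)$ for $|x|\le M-1/2$. Then $\ell'$ agrees with some $\ell'(0)e^{\beta_kx}$ on the multiples of $\tau_k$ in that interval. By continuity the $\beta_k$ converge, and $\ell'$ is exponential there. This contradicts the choice of $M$.

Suppose that the functions $\ell(\cdot-t)$, $|t|<\varepsilon$, span an infinite-dimensional space on $[-M,M]$. Choose $t_1<\dots<t_{2m+2}$ with independent translates, and put $I_i=[t_{2i-1},t_{2i}]$. Choose the points $x_j$, including $\pm M$, so that:

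- the $2m+2$ vectors $(\ell(x_j-t_i))_j$ are independent;
- $(\ell'(x_j-t))_j$ and $(\ell'(x_j-t'))_j$ are independent whenever $t$ and $t'$ lie in different intervals $I_i$.

By compactness, finitely many points suffice.

For a nonempty open set of $\pi\in\mathbb R^J$, the function $g_\pi$ changes sign on every $I_i$. For these $\pi$, (6) shows that $v(\pi,\cdot)$ vanishes on $m+1$ distinct hyperplanes, and so vanishes identically. Thus $v\equiv0$, contradicting (5).

The span is therefore finite-dimensional. The convolutions $\ell*\varphi$ with $\varphi\in C_c^\infty(-\varepsilon,\varepsilon)$ form a subspace of it that is closed under differentiation. This subspace consists of exponential polynomials, and being closed it contains $\ell$. Since $M$ can be arbitrarily large,
$$\ell(x)=\sum_kP_k(x)e^{\gamma_kx}\quad\text{on }\mathbb R,$$
a finite sum with nonzero polynomials $P_k$ and distinct $\gamma_k\in\mathbb C$.

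**Step 2: (6) holds for every complex $t$.** Let $\mathcal V$ be the real span of the functions $\ell(x-\cdot)$, $x\in\mathbb R$, and let $\mathcal V'$ be the space of their derivatives. By analyticity, we can choose $x_1=0$ and $x_2,\dots,x_J\in[-1,1]$ so that the $\ell(x_j-\cdot)$ form a basis of $\mathcal V$. Then $J\ge2$, and $A_y$ ranges over $\mathcal V'$.

Let $g_\pi(\tau)=A_y(\tau)=0$ with $\tau\in\mathbb C$. Neither $\ell(x-\tau)$ nor $\ell'(x-\tau)$ vanishes for all real $x$. So there are complex $\pi^\circ,y^\circ$ with $g_{\pi^\circ}(\tau)=A_{y^\circ}(\tau)=1$. The entire function
$$t\mapsto v\big(g_{\pi^\circ}(t)\pi-g_\pi(t)\pi^\circ,\ A_{y^\circ}(t)y-A_y(t)y^\circ\big)$$
vanishes on a real interval by (6). It therefore vanishes at $\tau$, where it equals $v(\pi,y)$.

Let $e_1$ be the first coordinate vector, so that $g_{e_1}(t)=\ell(-t)$. Comparing with (5) gives three facts.

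- **(F1)** As $\zeta$ ranges over the complex zeros of $\ell$, the functions $\ell'(\cdot+\zeta)$ fall into at most $m$ proportionality classes. This is because each class gives a different hyperplane on which the nonzero polynomial $v(e_1,\cdot)$ vanishes.
- **(F2)** If $\pi>0$ and $A\in\mathcal V'$ vanishes at a complex zero of $g_\pi$, then $A(t_\pi)=0$. To see this, write $A=A_y$ and scale $y$ down.
- **(F3)** All complex zeros of $\ell$ are simple. To see this, take $\pi=y=e_1$.

**Step 3: the exponents.** By convexity and monotonicity,
$$\ell(x)\to\infty\text{ as }x\to\infty,\qquad\ell'(0)x\le\ell(x)\le\ell(-1)<0\text{ for }x\le-1.\tag{7}$$
If $\ell$ had finitely many complex zeros, Hadamard's factorization would give $\ell=Pe^{\gamma x}$ with $P$ a polynomial and $\gamma$ real. By (7), $\gamma=0$. But a convex non-decreasing polynomial is linear, which we excluded.

So $\ell$ has infinitely many zeros. By (F1), there are distinct zeros $\zeta$ and $\zeta+\omega$ with $\ell'(\cdot+\omega)=\kappa\ell'$. Integrating from $\zeta$ gives $\ell(\cdot+\omega)=\kappa\ell$. Hence every $P_k$ is constant and $e^{\gamma_k\omega}=\kappa$.

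The exponents therefore lie in an arithmetic progression in $\mathbb C$, and their set is invariant under conjugation. If one were non-real, all would have the same real part $\gamma$. Then $\ell(x)e^{-\gamma x}$ would be bounded, contradicting (7). So all are real, and by (7) the smallest is $0$. Thus
$$\ell(x)=-a_0+\sum_{i=1}^da_ie^{k_i\beta x},$$
with $a_0,\beta>0$, all $a_i\ne0$, $d\ge2$, and integers $k_1>\dots>k_d\ge1$ whose greatest common divisor is $1$.

**Step 4: the root condition, and $d=2$.** In the variable $z=e^{-\beta t}$, we have $\mathcal V=\operatorname{span}\{1,z^{k_i}\}$ and $\mathcal V'=\operatorname{span}\{z^{k_i}\}$. Write $g_\pi=f_\pi(z)$.

For $\pi>0$, (O) and (F2) show that the simple root $z_\pi=e^{-\beta t_\pi}$ is the only real root of $f_\pi$. By (F3), the real roots of $f_{e_1}$ are simple, so they persist for $\pi>0$ near $e_1$. Hence $1$ is the only real root of $f_{e_1}=-a_0+\sum a_iz^{k_i}$.

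Suppose that $d\ge3$. The general position theorem [20, Chapter III, §1] concerns an irreducible curve in complex projective space $\mathbb P^d$ that lies in no hyperplane. It states that a general hyperplane meets the curve in points any $d$ of which are linearly independent. Apply it to the closure of the injective curve
$$z\mapsto[1:z^{k_1}:\dots:z^{k_d}].$$
The positive orthant is Zariski dense, so some $f_\pi$ with $\pi>0$ defines such a hyperplane.

This $f_\pi$ has degree at least three, so it has a non-real root $z'$. The evaluations at $z_\pi$, $z'$ and $\bar z'$ are independent. Hence some real $\varphi\in\mathcal V$ has $\varphi(z')=0\ne\varphi(z_\pi)$. Subtracting a multiple of $f_\pi$ removes the constant term of $\varphi$, and the result contradicts (F2).

So $d=2$. Monotonicity of $\ell$ near $\pm\infty$ gives $a_1,a_2>0$, and (ii) holds.

**Step 5: the batch size.** For a loss in (ii), Step 2 applies to any estimator that is exact for $|x|\le1$. The hypothesis of (6) is invariant under separate scalings of $\pi$ and $y$. So (6) holds for each bihomogeneous component of $v$. Take a nonzero component, of degree $m'$ in $\pi$ and $m''$ in $y$.

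For generic $\pi$, the polynomial $f_\pi$ has $p$ distinct roots. By (O), they give $p$ distinct hyperplanes in $y$ on which the component vanishes. Hence $m''\ge p$.

For generic $y$, the function $A_y$ has $p-q$ distinct nonzero roots $z$. Their vectors $(1,z^q,z^p)$ are non-proportional, so in the same way $m'\ge p-q$. Therefore $m=m'+m''\ge2p-q$.

Finally, let $\pi$ be a probability vector and $y=\varepsilon\pi$. Then $h'(0)=\varepsilon$ while $v=O(\varepsilon^p)$, which proves Remark 1. ∎

## 7 Proofs for the rates

### 7.1 Proof of Lemma 1

We treat the general and quadratic cases together. Fix $\theta$. A constant $\kappa\ge1$ is chosen at the end, and until then $c,C$ do not depend on it. Put
$$\rho=\kappa\sqrt{N/m},\qquad\Delta=\rho/N,\qquad\sigma_j=2^{-j}\Delta.$$
Take $C_0\ge\max\{480,\kappa^2\}$ so large that $\rho\le\min\{1,M_1,\eta/(3L_2)\}$. The target accuracy is $\delta=\Delta$ in the general case and $\delta=\Delta/N$ in the quadratic case.

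**Step 1: construction.** Split the batch into four parts of size $\lfloor m/4\rfloor$. Let $\hat t$ be the empirical UBSR of part 1. In the quadratic case, put $Y=\xi+1$ and
$$\Psi(t,\sigma)=\mathbb E\,\frac{\sigma}{1+(Y-t)^2/\sigma^2},$$
and let $\hat\Psi$ be its empirical version on part 1.

A *node of level $j\ge0$* is a pair $(t,\sigma_j)$ with $t\in\sigma_j\mathbb Z$ and $|t-\hat t|\le\rho$. In the general case we keep only level $0$. In the quadratic case we also keep the nodes of higher level that satisfy $\hat\Psi(t,\sigma_j)\ge\Delta/N$.

We have $\hat\Psi(t,\sigma)\le\sigma$ and $\sum_{t\in\sigma\mathbb Z}\hat\Psi(t,\sigma)\le5\sigma$. So only levels $j\le\log_2N$ occur, and level $j$ has at most $n_j=\lfloor5N2^{-j}\rfloor$ nodes. There are at most $10N$ nodes in all.

For a node $\nu=(t_\nu,\sigma_\nu)$, define
$$W_\nu=\Big(\frac{\sigma_\nu}{\Delta}\Big)^2\prod_{\nu'\ne\nu}\Big(\frac{g(t_{\nu'})^2+\sigma_{\nu'}^2}{\rho^2}\Big)^3.$$
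Let $\Phi=A$ in the general case. In the quadratic case, let $\Phi=BA-gD$, where $D(t)=\mathbb E[1_{\{Y>t\}}\xi']$.

Split part 2 into $60N$ equal blocks. Form $\hat W_\nu$ by replacing each factor $g$ with a sample mean over its own block. Form $\hat\Phi$ using part 3 for $A,D$ and part 4 for $B,g$. Set
$$G=\sum_\nu\hat W_\nu\hat\Phi(t_\nu),\qquad\text{so that}\qquad\mathbb E[G\mid\text{part 1}]=\sum_\nu W_\nu\Phi(t_\nu).$$

Put $r_\nu=|t_\nu-t^*|$. We write $\Phi(t_\nu)=\beta_\nu A(t^*)+e_\nu$ as follows. In the general case, $\beta_\nu=1$ and $|e_\nu|\le Cr_\nu$.

In the quadratic case, let $F(r)=\mathbb P(|Y-t^*|\le r)$. Since $\ell'(\xi-t)=(Y-t)_+$, for $r=|t-t^*|$ we have
$$A(t^*)=A(t)-(t^*-t)D(t)+O(rF(r)),\qquad g(t)=(t^*-t)B(t)+O(r^2).$$
So we can take $\beta_\nu=B(t_\nu)\ge0$, with
$$|e_\nu|\le C\big(r_\nu F(r_\nu)+r_\nu^2\big)\le Cr_\nu.\tag{8}$$

**Step 2: moment bounds.** Let $Z=1+|\hat t-t^*|/\rho$, so that $r_\nu\le\rho Z$. By (1) and Hoeffding's inequality,
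$$\mathbb P(Z>1+u)\le2e^{-c\kappa^2Nu^2}.$$
Hence each moment of the form $\mathbb E(CZ)^{CN}$ is at most $e^{C'N}$.

Given part 1, each block mean has second moment at most $L_1^2\rho^2Z^2+CN/m\le C\rho^2Z^2$. Consequently,
$$\mathbb E[\hat W_\nu^2\mid\text{part 1}]\le(CZ)^{CN},\qquad\mathbb E[\hat\Phi(t_\nu)^2\mid\text{part 1}]\le C(h'(\theta)^2+\rho^2Z^2).$$
It follows that
$$\mathbb E\,G^2\le e^{CN}(h'(\theta)^2+\rho^2),\qquad\mathbb E\Big(\sum_\nu W_\nu|e_\nu|\Big)^2\le e^{CN}\rho^2.\tag{9}$$

Let $\mathcal E$ be the event that $|\hat t-t^*|\le\rho/2$ and, in the quadratic case, also
$$\Psi(t^*,\sigma_j)\le\max\{2\hat\Psi(t^*,\sigma_j),\ \Delta/N\}\quad\text{for all }j\le\log_2N.$$
This last inequality fails at a given $j$ only if an average of $[0,1]$-valued variables, with mean above $1/N$, falls below half its mean. By Chernoff's bound, that has probability at most $e^{-cm/N}$. Since $m\ge\kappa^2N^2$ in the quadratic case, in both cases
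$$\mathbb P(\mathcal E^c)\le3Ne^{-c\kappa^2N}.\tag{10}$$

**Step 3: the total weight on $\mathcal E$.** Here $r_\nu\le3\rho/2$, so $\beta_\nu\ge c$.

The $i$-th closest node to $t^*$ at level $j$ has $r_\nu\ge(i-1)\sigma_j/2$. By (1), its factor in the product is at least $(ci2^{-j}/N)^6$, where we take $c\le1/5$ so that this bound is at most $1$. Now use $n_j!\ge(n_j/e)^{n_j}$ and $n_j\ge N2^{-j}$. Any node of level $0$ then satisfies
$$W_\nu\ge\prod_j\prod_{i\le n_j}(ci2^{-j}/N)^6\ge\prod_j(c4^{-j}/e)^{6n_j}\ge e^{-CN}.\tag{11}$$

**Step 4: the weighted error on $\mathcal E$.** By (1), up to a common factor, $W_\nu$ lies between constant multiples of
$$\omega_\nu=\sigma_\nu^2(r_\nu^2+\sigma_\nu^2)^{-3}.$$
For $a>0$ and $k\in\{1,2\}$,
$$\sum_{\nu:\,r_\nu\ge a}\omega_\nu r_\nu^k\le Ca^{k-4}.\tag{12}$$
Indeed, a level with spacing $\sigma\le a$ contributes at most $C\sigma a^{k-5}$. A level with $\sigma>a$ contributes at most $C\sigma^{k-4}$. Both bounds sum geometrically.

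Let $j\ge0$ be the first index for which a point $t'\in\sigma_{j+1}\mathbb Z$ nearest to $t^*$ is not kept as a node of level $j+1$. Put $s=\sigma_j$. There is a node of level $j$ within $s/2$ of $t^*$, so
$$\sum_\nu\omega_\nu\ge cs^{-4}\ge c\Delta^{-4}.$$
Write $\langle\cdot\rangle$ for the $\omega$-weighted average over nodes. Taking $a=\Delta$ in (12) gives $\langle r^2\rangle\le C\Delta^2$, and hence $\langle r\rangle\le C\Delta$.

In the quadratic case, $t'$ lies within $\rho$ of $\hat t$, so $\hat\Psi(t',s/2)<\Delta/N$. Since $|t'-t^*|\le s/4$, we have $\hat\Psi(t^*,s)\le C\hat\Psi(t',s/2)$. Thus $\Psi(t^*,s)\le C\Delta/N$ on $\mathcal E$. Apply (12) with $a=\max\{s,|Y-t^*|\}$ and integrate over $Y$ to obtain
$$\langle rF(r)\rangle\le sF(s)+Cs^4\,\mathbb E\max\{s,|Y-t^*|\}^{-3}\le C\Psi(t^*,s)\le C\Delta/N.$$
Also $\Delta^2\le\Delta/N$, because $\rho\le1$. Using (8) in the quadratic case, we get in both cases
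$$\sum_\nu W_\nu|e_\nu|\le C\delta\sum_\nu W_\nu\beta_\nu\quad\text{on }\mathcal E.\tag{13}$$

**Step 5: conclusion.** Put $w_0=\mathbb E\sum_\nu W_\nu\beta_\nu$. For large $\kappa$, (10) and (11) give $w_0\ge e^{-CN}$. By (9), (10) and the Cauchy–Schwarz inequality,
$$\mathbb E\Big[1_{\mathcal E^c}\sum_\nu W_\nu|e_\nu|\Big]\le\rho\,e^{CN-c\kappa^2N}.$$
Since $\delta\ge\rho/N^2$, we can fix $\kappa$ so that this is at most $\delta w_0$. Together with (13), this gives $|v-w_0A(t^*)|\le C\delta w_0$. The lemma follows from (1), (2) and (9), with $w=w_0B(t^*)$. ∎

### 7.2 Upper bounds in Theorems 2 and 3

Let $\delta$ be the bound on $|\epsilon|$ in Lemma 1, divided by $\mu$. Let $V=(|\theta-\theta^*|-\delta)_+^2$. For every admissible position with minimizer $\theta^*$, Assumption 3 and Lemma 1 give
$$V'v\ge2\mu e^{-C_1N}V,\qquad\mathbb E\,G^2\le Ce^{C_1N}(V+1/m).\tag{14}$$
In particular, $G$ has resolution $\delta$. By (4) and (14), the conclusion of Proposition 1(a) also holds for it. Taking $N=\lfloor m/C_0\rfloor$ proves the upper bound in Theorem 2. If $N<2$, that bound is trivial.

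For Theorem 3, take $b_k=n^{-1/2}$ and $N=\lfloor c_0\min\{m,\log n\}\rfloor$. Choose $c_0$ so small that $e^{C_1N}\le n^{1/8}$ and $C_0N\le m$, and also $C_0N^2\le m$ in part (b).

If $N<2$ or $n$ is bounded, the claimed rate is bounded below by a constant and there is nothing to prove. Otherwise, (4) and (14) give
$$\mathbb E\,V(\theta_{k+1})\le(1-\mu n^{-5/8})\,\mathbb E\,V(\theta_k)+Cn^{-7/8}/m.$$
Hence
$$\mathbb E(\theta_{n+1}-\theta^*)^2\le2\delta^2+8e^{-\mu n^{3/8}}+Cn^{-1/4}/m.$$
Since $m\le n$, the last two terms are $O(1/(m\log^3n))$. The first term has the claimed order in each part. ∎

### 7.3 Lower bounds in Theorems 2 and 3

Fix an integer $1\le K\le m+1$. Put $\Delta=c_0/\sqrt{mK}$, where $c_0$ is a small absolute constant, so that $K\Delta\le2c_0$.

Consider test positions in which $(x,x')$ has the law
$$P_u=\tfrac12Q+\tfrac u2\,\delta_{(1,0)}+\tfrac{1-u}2\,\delta_{(-1,0)}.$$
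At $\theta=0$, the function $A$ depends only on $Q$, while $u$ moves the root $t^*$. We choose $Q$ so that $A$ oscillates.

**General case.** Let $\omega=\pi/\Delta\ge1$, and define the loss by $\ell(0)=0$ and
$$\ell'(x)=e^x\Big(1+\frac{\sin\omega x}{2\omega}\Big).$$
Then $e^x/2\le\ell'\le3e^x/2$ and $0\le\ell''\le2e^x$. So Assumption 2 holds with absolute constants.

Let $Q$ be uniform on $(0,1)$ and $(\Delta,-e^{-\Delta})$. Then $A(t)=-e^{-t}\sin(\omega t)/(4\omega)$. At $t_i=(i-\frac12)\Delta$, we have $(-1)^iA(t_i)\ge c\Delta$ for $0\le i\le K+1$.

**Quadratic case.** Let $f_j=(-1)^j$ for $0\le j\le K+1$, and $f_j=0$ otherwise. Let $Q$ be uniform on the $K+4$ points
$$\big(j\Delta-1,\ (f_{j-1}-2f_j+f_{j+1})/4\big),\qquad-1\le j\le K+2.$$
At $t_i=i\Delta$, summation by parts gives $A(t_i)=\Delta f_i/(8(K+4))$.

**Alternating minimizers.** The risk at $\theta=0$ equals $t$ when
$$u=u(t)=-\frac{\ell(-1-t)+\mathbb E_Q\,\ell(x-t)}{\ell(1-t)-\ell(-1-t)}.$$
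On $[t_0,t_{K+1}]$, this function is strictly increasing and $C$-Lipschitz. It is within $O(c_0)$ of $1/(e+1)$ in the general case and of $1/2$ in the quadratic case. So it lies in $[1/4,3/4]$.

By (1), (2) and Assumption 3, the minimizer $\theta^*(u)$ satisfies $(-1)^{i+1}\theta^*(u(t_i))\ge\delta$, where
$$\delta=c\Delta\ \ \text{(general case)},\qquad\delta=c\Delta/K\ \ \text{(quadratic case)}.$$
The map $u\mapsto\theta^*(u)$ is continuous. Hence there are $u_0<\dots<u_K$ with
$$\theta^*(u_i)=(-1)^{i+1}\delta,\qquad u_K-u_0\le CK\Delta.$$

**Moment matching.** The divided-difference weights $\prod_{j\ne i}(u_i-u_j)^{-1}$ alternate in sign and annihilate polynomials of degree below $K$. Normalize their absolute values separately on odd and even indices. This gives two priors on $u$ whose moments of order below $K$ agree. Under one prior $\theta^*=\delta$, and under the other $\theta^*=-\delta$.

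Let $\mathbf P_\pm$ be the corresponding mixtures of $P_u^{\otimes m}$. We have $dP_u/dP_{u_0}=1+(u-u_0)\psi$, where under $P_{u_0}$ the function $\psi$ has mean $0$ and variance $1/(2u_0(1-u_0))\le3$.

Expand the product over the $m$ samples. Products of $\psi$ over different sets of samples are orthogonal, and the terms of degree below $K$ cancel. Hence $\mathbf P_+=\mathbf P_-$ if $K=m+1$. Otherwise, for small $c_0$,
$$\mathrm{TV}(\mathbf P_+,\mathbf P_-)^2\le\frac14\sum_{j=K}^m\binom mj3^j(CK\Delta)^{2j}\le\frac14\sum_{j\ge K}(CmK\Delta^2)^j\le e^{-2K}.$$

**Theorem 2.** Take $K=m+1$. Then $v(0)$ has the same average under both priors. An estimator with resolution below $\delta$ would have $v(0)<0$ on the support of one prior and $v(0)>0$ on the support of the other. This is impossible. Here $\delta$ has order $1/m$ in the general case and $1/m^2$ in the quadratic case.

**Theorem 3.** Take $K=\min\{m+1,\lceil\log2n\rceil\}$. Draw the $n$ positions independently from one of the two priors, so that they share a minimizer. Reveal all sampled pairs $(x,x')$, which determine the sample paths.

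The two laws of the data are within $1/2$ in total variation. Since $(\hat\theta-\delta)^2+(\hat\theta+\delta)^2\ge2\delta^2$, one of the two Bayes risks is at least $\delta^2/2$. This is $c/(mK)$ in the general case and $c/(mK^3)$ in the quadratic case. Finally, $K\le C\min\{m,\log n\}$. ∎

## 8 Concluding Remarks and Future Work

Within recursion (3), growing batches can be avoided exactly for the losses in Theorem 1. For general losses, the batch term of [1] can be reduced to $1/m^2$ in the limit. When the distribution may change between batches, it can be reduced only by logarithmic factors over a polynomial number of iterations.

Three questions remain open.

1. For the quadratic loss, Theorem 2 and Lemma 1 with $N\asymp\sqrt m$ place the optimal resolution between $m^{-2}$ and $m^{-5/4}$.
2. We have not proved the finite-$n$ lower bounds of Theorem 3 for recursion (3) on a single fixed position.
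3. For the losses in Theorem 1(ii), the best convergence rate at a fixed batch size is unknown.
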